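# The error floor of online locally private learning under adaptively corrupted reports: a kernel modulus and sharp rates for nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy frees users from trusting the server, but the server must still trust their reports. We study estimation from $n$ users with privacy level $\varepsilon\le1$, when an adversary watching the protocol may replace a fraction $\eta$ of the reports. For every statistical model contained in a Kullback–Leibler ball of radius $\Lambda\ge1$, and every separable metric loss, we determine the minimax error once $n\ge\Lambda\varepsilon^2/\eta^4$. It is a max–min modulus of continuity over reproducing kernels, evaluated at $\eta/\varepsilon$, up to absolute constants in its value and its argument. A one-pass protocol with one bit per user attains it, and the lower bound holds even if users can be revisited. The exponent $4$ cannot be lowered.

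We then consider regression with a bounded target, a design density bounded above and below, and Huber-centred noise that has mass near zero but needs no moments. For $n\varepsilon^2\ge1$ and $\eta\le\varepsilon$, a clipped Huber functional SGD attains the minimax $L^2$ error $(n\varepsilon^2)^{-s/(2s+2d)}+(\eta/\varepsilon)^{2s/(2s+d)}$ over $s$-Hölder functions of $d$ variables. The second term remains even for single-index functions. For every class closed under shrinking coefficients in a bounded orthonormal system, the error floor has the order of the Gaussian white-noise error of the best projection estimator.

## 1 Introduction

Gu et al. [2025] proposed a private Huber functional stochastic gradient method, PH-FSGD, for nonparametric regression on a data stream. It combines a reproducing kernel, a Gaussian process that provides local differential privacy (LDP), and a loss with bounded influence. They asked whether online processing, robustness and LDP are compatible with statistical efficiency. They also discussed the resulting privacy–robustness–utility trilemma [Allouah et al., 2023], in terms of tuning parameters. Their guarantees are upper bounds for one algorithm with honest users. This leaves open where the boundary of the trilemma lies, and whether anything is lost by using kernels and a single pass.

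Robustness is hardest to achieve when corruption occurs after privatization. Cheu et al. [2021] showed that non-interactive LDP protocols amplify such attacks. Acharya et al. [2021] gave non-interactive lower bounds for discrete distributions, tight for testing and tight up to logarithms for learning. Further results concern histograms and vector means [Chhor and Sentenac, 2023, Sun et al., 2026, Zhao et al., 2026]. Li et al. [2023] mainly study contamination before privatization.

General theories exist for each constraint separately. A total variation modulus governs contamination [Donoho and Liu, 1988], and also governs private estimation of linear functionals on convex models [Rohde and Steinberger, 2020]. Factorization norms govern non-interactive private query release [Edmonds et al., 2020]. Closest in form to our work are the max–min complexities of Feldman [2017] for statistical queries and of Chen and Rakhlin [2025] for private or robust decision making. Their upper and lower bounds differ by factors that depend on the size of the model. We ask:

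*For an arbitrary estimation problem, what accuracy survives when the reports are both private and corrupted, and which protocols attain it?*

Our contributions are as follows. Throughout, $\varepsilon\le1$.

- **A characterization for general models.** For any model of Kullback–Leibler radius $\Lambda$ and $n\ge\Lambda\varepsilon^2/\eta^4$, the minimax error is given by a kernel modulus, up to absolute constants (Theorem 1). No convexity, smoothness or finite dimension is assumed. Kernels are not part of the problem. They enter through Grothendieck's inequality.

- **The role of online processing.** In the same regime, one pass is as good as unrestricted interaction, up to constants. Forbidding interaction exchanges the maximum and the minimum in the modulus. This can reduce the tolerable corruption exponentially (Example 5.2).

- **Sharp rates for robust regression.** Under Assumptions 2–3 on the design and noise, a Huber functional SGD is minimax optimal without logarithmic factors over Hölder balls. The same holds for source-condition classes with polynomial spectrum and bounded eigenfunctions (Corollary 3). It also attains the error floor of every solid class in a bounded orthonormal system (Theorem 3).

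Table 1: Comparison with the closest results.

| Work | Problems | Corruption of private reports | Lower bounds cover |
|---|---|---|---|
| Gu et al. [2025] | kernel regression | no | none given |
| Cheu et al. [2021] | means, histograms, testing | yes | non-interactive protocols |
| Acharya et al. [2021] | discrete distributions | yes | non-interactive protocols |
| Chen and Rakhlin [2025] | general | constraints treated separately | sequential protocols |
| This paper | general, finite KL radius | yes | fully interactive protocols |

## 2 Problem formulation

Let $\mathcal P$ be a family of distributions on a standard Borel space $\mathcal Z$. Let $\theta$ map $\mathcal P$ into a separable metric space $(\Theta,\mathsf d)$. Users hold i.i.d. observations $Z_1,\dots,Z_n$ from an unknown $P\in\mathcal P$. Fix $0<\varepsilon\le1$.

**Protocols.** In an *online* protocol, users arrive one at a time. Before user $i$ reports, the server may draw fresh public coins. It then announces a channel $W_i$, determined by the coins and reports received so far. The channel has a standard Borel output space and satisfies
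$$W_i(E\mid z)\le e^\varepsilon W_i(E\mid z')\quad\text{for all }E,z,z'. \tag{1}$$
The user draws a report from $W_i(\cdot\mid Z_i)$. The protocol is *non-interactive* if the channels depend on the coins only.

In a *fully interactive* protocol, the server may return to users repeatedly. There are boundedly many messages, from finite alphabets. For every value of the public coins, the whole transcript must be $\varepsilon$-differentially private in each observation.

**Corruption.** The adversary knows $P$ and the protocol. It sees everything that has happened, including the current user's data and intended report, but not future coins or data. It may take over at most $\eta n$ users, at moments of its choice, and replace their current and later reports. This is a sequential version of the model of Acharya et al. [2021].

The minimax error $\mathfrak R_n=\mathfrak R_n(\varepsilon,\eta)$ is the infimum of all $\delta$ such that some online protocol guarantees
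$$\mathbb P\{\mathsf d(\hat\theta,\theta(P))\le\delta\}\ge0.9$$
for every $P\in\mathcal P$ and every adversary. Define $\mathfrak R_n^{\rm ni}$ and $\mathfrak R_n^{\rm full}$ in the same way for the other two classes of protocols. The *error floor* is $\inf_n\mathfrak R_n$.

**The kernel modulus.** A *kernel* will mean $K(z,z')=\langle\varphi(z),\varphi(z')\rangle$, where the feature map $\varphi$ is measurable with values in the unit ball of a separable Hilbert space. For a finite signed measure $\nu$, put $\|\nu\|_K=\|\int\varphi\,d\nu\|$. Thus $\|P-Q\|_K$ is the maximum mean discrepancy. Define
$$\Theta(Q,K,\rho)=\{\theta(P):P\in\mathcal P,\ \|P-Q\|_K\le\rho\},$$
$$\omega(\rho)=\sup_Q\inf_K\operatorname{diam}\Theta(Q,K,\rho),\qquad \bar\omega(\rho)=\inf_K\sup_Q\operatorname{diam}\Theta(Q,K,\rho). \tag{2}$$
Here $Q$ ranges over all distributions on $\mathcal Z$, and the empty set has diameter zero. The general upper bound needs one assumption.

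**Assumption 1.** *There are a distribution $Q_\circ$ and a number $\Lambda\ge1$ with $\mathrm{KL}(P\|Q_\circ)\le\Lambda$ for all $P\in\mathcal P$.*

**Regression.** Here $Z=(X,Y)$ and $Y=f(X)+e$. The target $\theta(P)=f$ lies in a class $\mathcal F$ of functions bounded by $1$. Error is measured in the norm $\|\cdot\|$ of $L^2(\mu)$, where $\mu$ is a known probability measure. Write $\psi_\tau(u)=\max\{-\tau,\min\{u,\tau\}\}$ for the derivative of the Huber loss.

**Assumption 2.** *The covariate has an unknown density $p$ with respect to $\mu$, and $1/L\le p\le L$.*

**Assumption 3.** *For given $\tau>0$ and $\kappa\in(0,1]$, we have $\mathbb E[\psi_\tau(e)\mid X]=0$ and $\mathbb P(|e|\le\tau/2\mid X)\ge\kappa$ almost surely.*

The *regression model over $\mathcal F$* consists of all laws satisfying Assumptions 2–3 with $f\in\mathcal F$. It allows heteroscedastic noise, and symmetric noise with arbitrary tails. Under Assumption 2, the submodel with a fixed Gaussian, Student or Cauchy noise law also satisfies Assumption 1, with $\Lambda$ independent of $\mathcal F$.

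We write $Pa=\int a\,dP$ and take $\operatorname{sign}(0)=1$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n,\varepsilon,\eta$.

## 3 Methodology

Both algorithms use randomized response. To *ask a batch of $m$ new users* a public query $a:\mathcal Z\to[-1,1]$, have each send a sign with conditional mean $a(Z_i)\tanh(\varepsilon/2)$. This channel satisfies (1), whatever the adversary has done earlier.

Let $\hat a$ be the average received sign multiplied by $\coth(\varepsilon/2)$, which is at most $3/\varepsilon$. If $N$ reports in the batch are replaced, then
$$\hat a=Pa+\zeta+\zeta',\qquad \mathbb E[\zeta^2\mid a,\text{past}]\le\frac9{m\varepsilon^2},\qquad|\zeta'|\le\frac{6N}{m\varepsilon}. \tag{3}$$
Here $\zeta$ is the sampling error of the intended reports and $\zeta'$ is the effect of corruption.

### 3.1 Kernel sign descent for general models

To hide a difference $|Pa-Qa|$, the adversary must spend corruptions in proportion to it. We therefore need queries for which the *first* absolute moment of this difference is large. Krivine's [1979] proof of Grothendieck's inequality supplies them.

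**Lemma 1.** *For every kernel $K$ there is a Gaussian process on $\mathcal Z$ whose sign $a$ satisfies $\mathbb E|Pa-Qa|\ge\frac12\|P-Q\|_K$ for all distributions $P,Q$.*

We call $a$ a *$K$-query*. Fix $\rho>0$ and $\delta>\omega(\rho)$. Choose a sequence $Q^{(j)}$ that is $L^1$-dense among distributions absolutely continuous with respect to $Q_\circ$. For each $j$, choose a kernel $K^{(j)}$ with $\operatorname{diam}\Theta(Q^{(j)},K^{(j)},\rho)\le\delta$. Choose also a point $\theta^{(j)}$ of that set, or an arbitrary point if the set is empty.

---
**Algorithm 1** Kernel sign descent

1. Set $T=\lceil\varepsilon\sqrt{n\Lambda}\rceil$, $m=\lfloor n/T\rfloor$, $\gamma=\sqrt{2\Lambda/T}$ and $Q_1=Q_\circ$.
2. For $t=1,\dots,T$:
   - Take the first $j$ with $\|Q_t-Q^{(j)}\|_{L^1}\le\rho/2$. Set $K_t=K^{(j)}$ and $\theta_t=\theta^{(j)}$.
   - Draw a fresh $K_t$-query $a_t$ and ask it of $m$ new users.
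   - Set $\sigma_t=\operatorname{sign}(\hat a_t-Q_ta_t)$ and $dQ_{t+1}\propto e^{\gamma\sigma_ta_t}dQ_t$.
3. Output the first $\theta_t$ lying within $2\delta$ of more than half of $\theta_1,\dots,\theta_T$. If there is none, output $\theta_1$.
---

**Remark 1.** Learning a reference distribution by multiplicative weights follows Hardt and Rothblum [2010] and Feldman [2017]. Using only the sign of each answer makes the cost of an attack linear in the number of corruptions, however they are spread over time.

### 3.2 Clipped Huber functional SGD

For regression we give an explicit method that does not need Assumption 1. Let $V\subset L^2(\mu)$ have an orthonormal basis $\phi_1,\dots,\phi_D$ with $\sum_j\phi_j(x)^2\le B^2D$ for all $x$. For $b\ge1$, put
$$\mathcal C=\{g\in V:\|g\|_\infty\le b\},\qquad A=\sup_{f\in\mathcal F}\min_{g\in\mathcal C}\|f-g\|,$$
$$\delta=C_*\Big(A+\frac{D}{\varepsilon\sqrt n}+\frac{\eta\sqrt D}{\varepsilon}\Big). \tag{4}$$
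The constant $C_*$ and the constants $c_0,\gamma,\lambda$ below depend only on $(B,b,L,\tau,\kappa)$. They are chosen in Appendix B.4.

---
**Algorithm 2** Clipped Huber functional SGD

1. If $\delta>1$, output $0$. Otherwise set $g_0=0$, $q=1-c_0\gamma/D$ and $R_t=5bq^t$. Let $T$ be the largest integer with $R_T\ge\delta$.
2. For $t=0,\dots,T-1$:
   - Draw a function $\xi_t$ uniformly from the sphere of radius $\sqrt D$ in $V$.
   - Ask $m_t=\lfloor(1-q)n\delta/R_t\rfloor$ new users the query
   $$a_t(x,y)=\sin\Big(\frac{\xi_t(x)}{B\sqrt D}\Big)\frac{\psi_\tau(y-g_t(x))}{\tau}.$$
   - With $\Pi_{\mathcal C}$ the $L^2(\mu)$ projection onto $\mathcal C$, update
   $$g_{t+1}=\Pi_{\mathcal C}\Big[g_t+\frac\gamma D\,\psi_{\lambda R_t}\big(\tau B\sqrt D\,\hat a_t\big)\,\xi_t\Big].$$
3. Output $g_T$.
---

**Remark 2.** The Huber score is used twice. At the user it controls heavy tails, as in Gu et al. [2025]. At the server it limits the effect of a corrupted batch. In PH-FSGD the user supplies a whole noisy gradient. Here the direction of each step is drawn publicly, so a corrupted user cannot choose it.

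## 4 Theoretical properties

Our main result relates the minimax error to the moduli in (2).

**Theorem 1.** *Let $0<\varepsilon\le1$ and $0<\eta\le1$.*

*(i) For every model and every $n$,*
$$\min\{\mathfrak R_n,\mathfrak R_n^{\rm full}\}\ge\frac12\,\omega\Big(\frac{\eta}{12\varepsilon}\Big).$$

*(ii) Under Assumption 1, Algorithm 1 yields*
$$\mathfrak R_n\le3\,\omega(\rho_n),\qquad\rho_n=2000\Big[\frac\eta\varepsilon+\Big(\frac{\Lambda}{n\varepsilon^2}\Big)^{1/4}\Big].$$

*(iii) Both bounds hold for $\mathfrak R_n^{\rm ni}$, under the same respective assumptions, with $\bar\omega$ in place of $\omega$.*

*In particular, if Assumption 1 holds and $n\ge\Lambda\varepsilon^2/\eta^4$, then*
$$\tfrac12\,\omega\big(\eta/(12\varepsilon)\big)\le\mathfrak R_n\le3\,\omega(4000\,\eta/\varepsilon).$$

Privacy and corruption thus act through the single ratio $\eta/\varepsilon$. The radius $\Lambda$ affects only the sample size at which the floor is reached. Without corruption, revisiting users can save exponentially many samples [Joseph et al., 2020]. Under Assumption 1, it changes the floor only through the constants above.

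**Remark 3.** The online lower bound uses only the condition
$$\chi^2\big(W_i(\cdot\mid z)\,\|\,W_i(\cdot\mid z')\big)\le2\varepsilon^2\quad\text{for all }z,z'. \tag{5}$$
Under (1), the left side is at most $(e^\varepsilon-1)(1-e^{-\varepsilon})$. For the Gaussian process mechanism of Gu et al. [2025] with budget $(\varepsilon,\delta_0)$, it is at most $\exp\{\varepsilon^2/(2\log(2/\delta_0))\}-1$. Both bounds imply (5), so the lower bound also applies to PH-FSGD.

For symmetric convex classes, one kernel suffices. For a kernel $K$ on the covariate space, let $\Sigma_K$ be its integral operator on $L^2(\mu)$.

**Corollary 1** (Convex classes). *Let $X\sim\mu$, $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X]=f(X)$, where $\mathcal F$ is symmetric, convex and bounded by $1$. Then*
$$\omega(\rho)=\bar\omega(\rho)=2\inf_K\sup\{\|f\|:f\in\mathcal F,\ \langle f,\Sigma_Kf\rangle\le\rho^2\}.$$
*If $n\ge\varepsilon^2/\eta^4$, then $\mathfrak R_n\asymp\mathfrak R_n^{\rm ni}\asymp\omega(\eta/\varepsilon)$, with absolute constants.*

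The modulus also gives an entropy bound that needs no convexity.

**Corollary 2** (Entropy bound). *Suppose $P_1,\dots,P_M\in\mathcal P$ have targets at pairwise distance at least $\delta$. Suppose also that $\chi^2(P_j\|P_0)\le\Delta^2$ for all $j$ and some distribution $P_0$. If $\log M\ge1+432\,\Delta^2\varepsilon^2/\eta^2$, then $\min\{\mathfrak R_n,\mathfrak R_n^{\rm full}\}\ge\delta/2$ for every $n$.*

This has the form of Fano's condition with sample size of order $\varepsilon^2/\eta^2$. So whenever such a packing determines the classical rate, an unlimited private stream is worth no more than $O(\varepsilon^2/\eta^2)$ clean, non-private observations.

We now turn to regression with unknown design and noise.

**Theorem 2.** *In the regression model over $\mathcal F$, let $0<\varepsilon\le1$ and $0\le\eta\le1$. Algorithm 2 uses at most $n$ users. Against every adversary, its error is at most $3\delta$ with probability at least $0.9$, where $\delta$ is given by (4).*

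Call $\mathcal F$ *solid* for an orthonormal system $(\phi_j)$ if it lies in the closed span of the system and the following holds: whenever $\sum\theta_j\phi_j\in\mathcal F$ and $|\theta'_j|\le|\theta_j|$ for all $j$, also $\sum\theta_j'\phi_j\in\mathcal F$. Examples include ellipsoids, weighted $\ell_p$ bodies, and their sparse or block-sparse subsets. Let $\Pi_S$ be the projection onto the coordinates in $S$, and set
$$\ell_{\mathcal F}(\rho)^2=\inf_{S\text{ finite}}\Big\{\sup_{f\in\mathcal F}\|f-\Pi_Sf\|^2+\rho^2|S|\Big\}.$$
This is the smallest worst-case risk of a coordinate projection estimator in Gaussian white noise of level $\rho$.

**Theorem 3** (Solid classes). *Consider the regression model over a solid class $\mathcal F$, with $0<\varepsilon\le1$ and $0<\eta\le1$. Put $\beta=\min\{1,\tau/4\}$.*

*(i) For every $n$, $\min\{\mathfrak R_n,\mathfrak R_n^{\rm full}\}\ge\beta\,\ell_{\mathcal F}(\eta/\varepsilon)/24$.*

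*(ii) If $\sup_{j,x}|\phi_j(x)|\le B$ and $n\ge\varepsilon^2/\eta^4$, then Algorithm 2 gives $\mathfrak R_n\le C\,\ell_{\mathcal F}(\eta/\varepsilon)$. The constant $C$ depends only on $(B,L,\tau,\kappa)$.*

In Gaussian noise, nonlinear estimators can beat projections by a power of the noise level on sparse classes [Donoho et al., 1990]. Under the conditions of Theorem 3 this advantage disappears. Huber SGD with a fixed finite-rank kernel is optimal.

Finally, we give rates that do not require $n\ge\varepsilon^2/\eta^4$.

**Corollary 3** (Smoothness classes). *Consider the regression model over either of the following classes.*

*(a) The unit Hölder ball of order $s>0$ on $[0,1]^d$, with $\mu$ the Lebesgue measure. Set $\varsigma=s/d$.*

*(b) The source class $\{\Sigma_K^rg:\|g\|\le1\}$ with $r\ge1/2$, where $\Sigma_K$ has eigenvalues $\nu_j\asymp j^{-\alpha}$ and uniformly bounded eigenfunctions. Set $\varsigma=r\alpha$.*

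*For $0\le\eta\le\varepsilon\le1$ and $n\varepsilon^2\ge1$,*
$$\mathfrak R_n\asymp(n\varepsilon^2)^{-\varsigma/(2\varsigma+2)}+(\eta/\varepsilon)^{2\varsigma/(2\varsigma+1)}. \tag{6}$$
*Algorithm 2 attains this rate.*

The first term is the familiar cost of LDP [Duchi et al., 2018, Györfi and Kroll, 2022]. The new statements are the second term and the simultaneous attainment of both. The classical squared-error exponent $2r\alpha/(2r\alpha+1)$, which Gu et al. [2025] aim for, appears in (6) with $\varepsilon^2/\eta^2$ in the role of the sample size.

**Remark 4.** The condition in Theorem 1 can be written as $n\varepsilon^2\ge\Lambda(\varepsilon/\eta)^4$. No exponent smaller than $4$ works for all models, even with $\Lambda=1$. See Appendix B.6.

## 5 Examples

Both examples are proved in Appendix B.7.

**Example 5.1 (Single-index functions).** In the setting of Corollary 3(a), let $\mathcal F$ be any subset of the Hölder ball that contains all its functions of the form $g(\langle w,x\rangle)$. For $0<\eta\le\varepsilon\le1$ and $n\ge\varepsilon^2/\eta^4$,
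$$\mathfrak R_n\asymp(\eta/\varepsilon)^{2s/(2s+d)}.$$
The exponent is that of the entire $d$-dimensional Hölder ball. Thus single-index structure, and any compositional structure that includes it, gives no escape from the curse of dimensionality in the floor.

**Example 5.2 (Changing the kernel is necessary).** For each $k\ge8$ there is a binary regression model with known design and $\Lambda=1$ such that
$$\omega\big(1/(6\sqrt k)\big)=0,\qquad\bar\omega(e^{-k/16})\ge1.$$
An online protocol therefore identifies $f$ with probability $0.9$ when $\eta\le c\varepsilon/\sqrt k$ and $n\ge Ck^2/\varepsilon^2$, for absolute constants $c,C$. Yet $\mathfrak R_n^{\rm ni}\ge1/2$ for all $n$ once $\eta\ge12\varepsilon e^{-k/16}$. The construction adapts the masked parity problem of Kasiviswanathan et al. [2011].

# Appendix

## A Limitations

For general models, the two bounds of Theorem 1 need not match when $n<\Lambda\varepsilon^2/\eta^4$. Algorithm 1 requires near-optimal kernels in (2), and we make no claim about the cost of computing them. Both algorithms use a known upper bound on $\eta$. The lower bounds use an adversary that chooses users after seeing their queries and intended reports. Weaker adversaries may allow a lower floor. We do not treat $\varepsilon>1$.

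## B Technical proofs

We repeatedly use the following fact. If $(\chi_j)$ is orthonormal in $L^2(P_0)$, then every kernel satisfies
$$\sum_j\|\chi_jP_0\|_K^2\le\int\|\varphi\|^2dP_0\le1. \tag{7}$$
This is Bessel's inequality applied to each coordinate of $\varphi$.

### B.1 Proof of Lemma 1

We recall Krivine's construction. Let $c=\operatorname{arsinh}(1)$. For $\|x\|\le1$, define
$$\Phi(x)=\bigoplus_{j\ge0}\sqrt{\frac{c^{2j+1}}{(2j+1)!}}\;x^{\otimes(2j+1)}.$$
Define $\Phi'$ in the same way, with an extra factor $(-1)^j$ in the $j$th summand. Both vectors have squared norm $\sinh(c\|x\|^2)\le1$, and $\langle\Phi(x),\Phi'(v)\rangle=\sin(c\langle x,v\rangle)$. Append a nonnegative coordinate to $\Phi(x)$ to make it a unit vector, and append a zero to $\Phi'(v)$.

Let $G$ be an isonormal Gaussian process on this separable space. Expansion in an orthonormal basis gives a jointly measurable version. Put $a(z)=\operatorname{sign}G(\Phi(\varphi(z)))$. For a unit vector $v$, the Gaussian sign identity gives
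$$\mathbb E\big[a(z)\operatorname{sign}G(\Phi'(v))\big]=\frac2\pi\arcsin\sin(c\langle\varphi(z),v\rangle)=\frac{2c}\pi\langle\varphi(z),v\rangle.$$
Integrating against $P-Q$ shows that $\mathbb E|Pa-Qa|\ge\frac{2c}{\pi}\langle\int\varphi\,d(P-Q),v\rangle$. Maximize over $v$ and use $2c/\pi>1/2$. ∎

### B.2 Proof of Theorem 1

Let $\mathbb P_Q$ denote the law of the public transcript when the data have law $Q$ and there is no corruption. The next lemma extracts a kernel from an arbitrary protocol. It extends the coupling attacks of Cheu et al. [2021] and Acharya et al. [2021]. Its fully interactive case resembles the coupling of random systems by Maurer et al. [2007].

**Lemma 2.** *Fix $Q$ and a protocol that is either online and satisfies (5), or is fully interactive and $\varepsilon$-private. There is a kernel $K$ with the following property. For every $P$, an adversary with unlimited budget can turn a run on data from $P$ into a transcript with law $\mathbb P_Q$, taking over at most $4n\varepsilon\|P-Q\|_K$ users in expectation. For non-interactive protocols, $K$ does not depend on $Q$.*

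*Proof for online protocols.* Fix $z_0\in\mathcal Z$. Let $H_i$ be the public history just before report $i$. Let $l_i(z;H_i,M)$ be a jointly measurable version of the density of $W_i(\cdot\mid z)$ with respect to $W_i(\cdot\mid z_0)$, evaluated at $M$.

Draw $i$ uniformly from $\{1,\dots,n\}$, then $H_i$ under $\mathbb P_Q$, then $M$ from $W_i(\cdot\mid z_0)$. In the $L^2$ space of this experiment, set
$$\varphi(z)=\frac{l_i(z;H_i,M)-1}{\sqrt2\,\varepsilon}. \tag{8}$$
By (5), $\|\varphi(z)\|\le1$. If the channels depend on the coins only, the resulting kernel does not depend on $Q$.

Given $H_i$, the intended report has law $PW_i$. By maximal coupling, the adversary converts it into a report with law $QW_i$, changing it with probability $\mathrm{TV}(PW_i,QW_i)$. By induction, the transcript has law $\mathbb P_Q$. The expected number of changes is
$$\sum_i\mathbb E_Q\mathrm{TV}(PW_i,QW_i)=\frac n2\,\mathbb E\Big|\int(l_i-1)\,d(P-Q)\Big|\le\frac{n\varepsilon}{\sqrt2}\|P-Q\|_K.$$

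*Proof for fully interactive protocols.* Condition on the public coins. The attack will use only coins already drawn. For a partial transcript $h$, let $w_i(h\mid z)$ be the product of the conditional probabilities of user $i$'s messages in $h$, given datum $z$. Put
$$p_i(h)=\int w_i(h\mid z)\,dP(z),\qquad q_i(h)=\int w_i(h\mid z)\,dQ(z),\qquad L_i=p_i/q_i.$$
Then $\mathbb P_Q(h)=\prod_iq_i(h)$. By privacy, the set of possible transcripts does not depend on the data, and $w_i(h\mid z)/q_i(h)\in[e^{-\varepsilon},e^\varepsilon]$ on complete ones. Under $\mathbb P_Q$, the process $L_i$ is a martingale started at $1$. Let $L_i^*$ be its running maximum, and put $u_i=p_i/L_i^*\le q_i$.

The adversary treats users independently and maintains the following invariant. When fed the other users' messages in $h$, user $i$ emits its own part of $h$ with probability $q_i(h)$. It does so without having been taken over with probability $u_i(h)$.

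Suppose user $i$ speaks after $h$. If the user is still honest and intends the message $m$, let it pass with probability $L_i^*(h)/L_i^*(hm)$. Otherwise take the user over. These decisions depend on the datum only through the messages. The honest mass at $hm$ is therefore
$$u_i(h)\,\frac{p_i(hm)}{p_i(h)}\,\frac{L_i^*(h)}{L_i^*(hm)}=u_i(hm).$$
The remaining mass is controlled by the adversary, and equals $\sum_m(q_i-u_i)(hm)$. A controlled user sends $m$ with probability proportional to $(q_i-u_i)(hm)\ge0$. This restores the invariant.

The transcript thus has law $\mathbb P_Q$. Evaluating at the final time and using Doob's inequality, user $i$ is taken over with probability
$$\mathbb E_Q[1-L_i/L_i^*]\le\mathbb E_Q[L_i^*-L_i]=\mathbb E_Q[L_i^*-1]\le2\{\mathbb E_Q(L_i-1)^2\}^{1/2}.$$
Take $\varphi(z)=(w_i(h\mid z)/q_i(h)-1)/(2\varepsilon)$, in the $L^2$ space of a uniform $i$, the coins, and a complete $h\sim\mathbb P_Q$. Its norm is at most $1$, since $e^\varepsilon-1\le2\varepsilon$. Moreover,
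$$\frac1n\sum_i\mathbb E_Q(L_i-1)^2=4\varepsilon^2\|P-Q\|_K^2.$$
Averaging over the coins, summing over $i$ and applying Cauchy–Schwarz proves the lemma. ∎

**Lower bounds.** Suppose a protocol achieves error $\delta$. Fix $Q$, take $K$ from Lemma 2, and let $\rho=\eta/(12\varepsilon)$.

Let $P\in\mathcal P$ satisfy $\|P-Q\|_K\le\rho$. By Markov's inequality, the attack needs more than $\eta n$ users with probability at most $1/3$. Truncating it at the budget gives an admissible adversary, which agrees with the full attack outside that event. Hence
$$\mathbb P_Q\{\mathsf d(\hat\theta,\theta(P))\le\delta\}\ge0.9-1/3>1/2.$$
Any two such events intersect, so $\operatorname{diam}\Theta(Q,K,\rho)\le2\delta$. As $Q$ was arbitrary, $\omega(\rho)\le2\delta$. For a non-interactive protocol, the same $K$ serves all $Q$, so $\bar\omega(\rho)\le2\delta$.

**Upper bounds.** Put $\rho=\rho_n$ and $x=(\Lambda/(n\varepsilon^2))^{1/4}$. We may assume $\omega(\rho)<\infty$. If $x\ge1/2$, then $\rho\ge2$, so $\omega(\rho)=\operatorname{diam}\theta(\mathcal P)$ and a constant estimator suffices. Otherwise $T\le2\varepsilon\sqrt{n\Lambda}\le n/2$, and
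$$mT\ge n/2,\qquad m\varepsilon^2\ge1/(4x^2),\qquad\Lambda/T\le x^2.$$

Write $u_t=Pa_t-Q_ta_t$. By Hoeffding's lemma,
$$\mathrm{KL}(P\|Q_t)-\mathrm{KL}(P\|Q_{t+1})=\gamma\sigma_tPa_t-\log Q_te^{\gamma\sigma_ta_t}\ge\gamma\sigma_tu_t-\gamma^2/2.$$
If $\sigma_tu_t<0$, then $|\hat a_t-Pa_t|\ge|u_t|$. So in all cases $\sigma_tu_t\ge|u_t|-2|\hat a_t-Pa_t|$. Summing over $t$ gives the pathwise bound
$$\frac1T\sum_t|u_t|\le\sqrt{2\Lambda/T}+\frac2T\sum_t|\hat a_t-Pa_t|.$$
By (3) and the corruption budget, the right side has expectation at most $\sqrt2x+12x+24\eta/\varepsilon$.

The query $a_t$ is drawn after $Q_t$ and $K_t$ are determined. Applying Lemma 1 conditionally on the past,
$$\mathbb E\,\frac1T\sum_t\|P-Q_t\|_{K_t}\le48(x+\eta/\varepsilon).$$
Call round $t$ good if $\|P-Q_t\|_{K_t}\le\rho/2$. If at least half the rounds are not good, the average above is at least $\rho/4$. By Markov's inequality, this has probability at most $192/2000<0.1$.

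In a good round, $\|P-Q^{(j)}\|_{K_t}\le\rho$, because $\|\cdot\|_K\le\|\cdot\|_{L^1}$. Hence $\mathsf d(\theta_t,\theta(P))\le\delta$. When most rounds are good, every good $\theta_t$ qualifies in the output step. Every qualifying point lies within $2\delta$ of a good one, so the output has error at most $3\delta$. Let $\delta\downarrow\omega(\rho)$ to obtain (ii).

For (iii), take $\delta>\bar\omega(\rho)$ and use one kernel for all $j$. The queries then do not depend on the reports, and the same analysis applies. ∎

### B.3 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $P_f$ be the law with regression function $f$. Then $dP_f/dP_0=1+yf(x)\le2$, so Assumption 1 holds with $\Lambda=1$. Denote the stated infimum by $\varpi(\rho)$.

Given a feature map $\varphi$ on $\mathcal Z$, let $K'$ have feature map $\varphi'(x)=(\varphi(x,1)-\varphi(x,-1))/2$. Then $\|P_f-P_0\|_K^2=\langle f,\Sigma_{K'}f\rangle$. Taking $Q=P_0$ and using symmetry gives $\omega\ge2\varpi$.

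Conversely, given $\varphi'$, use the feature map $y\varphi'(x)$. If $P_f$ and $P_g$ are both within $\rho$ of some $Q$, then $h=(f-g)/2$ belongs to $\mathcal F$ and satisfies $\langle h,\Sigma_{K'}h\rangle\le\rho^2$. Thus $\bar\omega\le2\varpi$. Since $\omega\le\bar\omega$, all three quantities agree.

Rescaling $f$ shows that $\varpi(t\rho)\le t\varpi(\rho)$ for $t\ge1$. Theorem 1 now gives the last claim. ∎

*Corollary 2.* We find a prior with small covariance and large entropy, in the spirit of Eldan [2020]. Let $\rho=\eta/(12\varepsilon)$ and $\sigma=\rho/2$. Put $v_j=dP_j/dP_0-1\in L^2(P_0)$. On the span of the $v_j$, the function
$$\Psi(g)=\log\Big(\frac1M\sum_je^{\langle v_j,g\rangle}\Big)-\frac{\sigma^2}2\|g\|^2$$
attains its maximum at some $g$. Let $\pi_j\propto e^{\langle v_j,g\rangle}$.

The first- and second-order conditions show that, under $\pi$, the vector $v_j$ has mean $\sigma^2g$ and covariance at most $\sigma^2I$. In particular, $\sigma^2\|g\|\le\Delta$. Since $\Psi(g)\ge\Psi(0)=0$,
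$$\mathrm{KL}(\pi\|\text{uniform})=\frac{\sigma^2}2\|g\|^2-\Psi(g)\le\frac{2\Delta^2}{\rho^2}.$$
An atom of mass at least $3/4$ would force this divergence to be at least $\frac34\log M-\log2$. That is impossible, because $\log M\ge1+3\Delta^2/\rho^2$.

Let $Q=\sum_j\pi_jP_j$. Diagonalizing the covariance and applying (7), every kernel satisfies $\sum_j\pi_j\|P_j-Q\|_K^2\le\sigma^2$. The indices with $\|P_j-Q\|_K\le\rho$ therefore have total mass at least $3/4$. There must be at least two of them, so $\omega(\rho)\ge\delta$. Apply Theorem 1(i). ∎

### B.4 Proof of Theorem 2

Assume $\delta\le1$, since otherwise the output $0$ suffices. Let $f^\circ$ be the nearest point of $\mathcal C$ to $f$, and put $h_t=f^\circ-g_t$. In the first three steps we condition on the past before $\xi_t$ is drawn, and drop the index $t$.

**Drift.** The function $v\mapsto\mathbb E[\psi_\tau(e+v)\mid X=x]$ is nondecreasing, is $1$-Lipschitz, and vanishes at $0$. Its absolute value is at least $\kappa\min\{|v|,\tau/2\}$. Since $|f-g|\le1+b$,
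$$G(x):=p(x)\,\mathbb E[\psi_\tau(Y-g(x))\mid X=x]=w(x)(f-g)(x),$$
where $16c_0\le w\le L$ and $c_0=\kappa\min\{1,\tau/(2+2b)\}/(16L)$. Define
$$u=\tau B\sqrt D\,Pa=B\sqrt D\,\big\langle\sin(\xi/(B\sqrt D)),G\big\rangle.$$
As a function of $\xi\in V$, this is odd and $\|G\|$-Lipschitz. Concentration on the sphere of radius $\sqrt D$ gives
$$\mathbb Eu^2\le C\|G\|^2,\qquad\mathbb Eu^4\le C\|G\|^4, \tag{9}$$
with an absolute constant. For $D=1$, use $|u|\le\|G\|$. Also, $\|G\|\le L(\|h\|+A)$.

Let $k_x=\sum_j\phi_j(x)\phi_j$ and $\sigma_x=\|k_x\|/(B\sqrt D)\le1$. Let $U$ be one coordinate of $\xi$, so that $\mathbb EU^2=1$ and $\mathbb EU^4\le3$. By rotational symmetry,
$$B\sqrt D\;\mathbb E\Big[\sin\Big(\frac{\xi(x)}{B\sqrt D}\Big)\langle\xi,h\rangle\Big]=h(x)\,\frac{\mathbb E[U\sin(\sigma_xU)]}{\sigma_x}.$$
The last factor, read as $1$ when $\sigma_x=0$, lies in $[1/2,1]$ because $v^2-v^4/6\le v\sin v\le v^2$. Integrating against $G$ yields
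$$\mathbb E[u\langle\xi,h\rangle]\ge8c_0\|h\|^2-LA\|h\|\ge4c_0\|h\|^2-CA^2. \tag{10}$$

**Clipping, sampling and corruption.** Put $z=\psi_{\lambda R}(\tau B\sqrt D\,\hat a)-u$. Clipping is $1$-Lipschitz and has range of length $2\lambda R$. So (3) gives
$$|z|\le\frac{u^2}{\lambda R}+\tau B\sqrt D\,|\zeta|+\min\{\tau B\sqrt D\,|\zeta'|,\,2\lambda R\}.$$
Suppose $\|h\|\le R$. Taking $C_*\ge1$, we also have $A\le\delta\le R$, so $\|G\|\le2LR$. Use (9), and bound the square of the minimum by the product of its two arguments:
$$\mathbb Ez^2\le C\Big[\frac{\|h\|^2+A^2}{\lambda^2}+\frac D{m\varepsilon^2}+\frac{\lambda R\sqrt D\;\mathbb EN}{m\varepsilon}\Big]. \tag{11}$$
No independence between $N$ and $\xi$ is needed. So far, no constant $C$ depends on $\lambda$ or $\gamma$.

**One step.** Projection onto $\mathcal C$ is nonexpansive and $\|\xi\|^2=D$. Hence the next error $h'$ satisfies
$$\|h'\|^2\le\|h\|^2-\frac{2\gamma}D(u+z)\langle\xi,h\rangle+\frac{\gamma^2}D(u+z)^2.$$
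We have $2|z\langle\xi,h\rangle|\le c_0\langle\xi,h\rangle^2+z^2/c_0$ and $\mathbb E\langle\xi,h\rangle^2=\|h\|^2$. Take expectations and apply (9)–(11). For $\gamma\le1\le\lambda$, the resulting coefficient of $\|h\|^2$ is at most
$$1-\frac\gamma D\big(7c_0-C\lambda^{-2}-C\gamma\big).$$
Fix $\lambda$ large and $\gamma$ small, so that the bracket is at least $2c_0$. The coefficient is then at most $q^2$. On the event $\|h_t\|\le R_t$, we obtain
$$\mathbb E_t\|h_{t+1}\|^2\le q^2\|h_t\|^2+\frac CD\Big[A^2+\frac D{m_t\varepsilon^2}+\frac{R_t\sqrt D\;\mathbb E_tN_t}{m_t\varepsilon}\Big], \tag{12}$$
where $\mathbb E_t$ denotes expectation given the past.

**Summation.** We have $q\ge1/2$ and $\delta\le R_T\le2\delta$. For $k=1,2$,
$$\sum_{t<T}R_t^{-k}\le\frac{\delta^{-k}}{1-q}\le CD\delta^{-k}.$$
In particular, $\sum_tm_t\le n$. By (4), $n\delta\ge n\delta^2\ge C_*^2D^2$. For large $C_*$, the quantity rounded in the definition of $m_t$ is therefore at least $1$. It follows that $m_t\ge cn\delta/(DR_t)$.

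Let $S_t=\|h_t\|^2/R_t^2$, so that $S_0\le1/25$. Stop at the first time $S_t>1$, or at $T$, and call this time $T'$. Divide (12) by $R_{t+1}^2=q^2R_t^2$ and sum up to $T'$. Since $\sum_tN_t\le\eta n$,
$$\mathbb ES_{T'}\le\frac1{25}+C\Big[\frac{A^2}{\delta^2}+\frac{D^2}{n\varepsilon^2\delta^2}+\frac{\eta\sqrt D}{\varepsilon\delta}\Big]\le\frac1{25}+\frac{3C}{C_*}.$$
Choose $C_*$ so that this is at most $0.1$. By Markov's inequality, with probability at least $0.9$ the process never exceeds $1$. On that event, $\|g_T-f\|\le R_T+A\le3\delta$. ∎

### B.5 Proof of Theorem 3

For $h\in\mathcal F$, let $P_h$ be the law with $X\sim\mu$, $Y\in\{\pm\beta\}$ and $\mathbb E[Y\mid X]=\beta h(X)$. Then
$$\frac{dP_h}{dP_0}=1+\frac y\beta h(x). \tag{13}$$
The target $\beta h$ belongs to $\mathcal F$, and $|e|\le2\beta\le\tau/2$. So $P_h$ lies in the regression model.

(i) Fix $\rho>0$ and put $\delta=\ell_{\mathcal F}(\rho)/2$, which we may assume is positive. Given a kernel $K$, let $k_j=\|(y/\beta)\phi_jP_0\|_K^2$. By (7), $\sum_jk_j\le1$. Hence $S=\{j:k_j>\rho^2/\delta^2\}$ satisfies $\rho^2|S|\le\delta^2$. By the definition of $\ell_{\mathcal F}$,
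$$\sup_{f\in\mathcal F}\|f-\Pi_Sf\|^2\ge3\delta^2.$$
By solidity, $\mathcal F$ contains a finite sum $h=\sum_{j\notin S}\theta_j\phi_j$ of norm $\delta$, together with all its sign changes. Averaged over independent signs,
$$\mathbb E\|P_h-P_0\|_K^2=\sum_{j\notin S}\theta_j^2k_j\le\rho^2.$$
So for some choice of signs, both $P_h$ and $P_{-h}$ lie within $\rho$ of $P_0$. As $K$ was arbitrary, $\omega(\rho)\ge2\beta\delta=\beta\ell_{\mathcal F}(\rho)$. Apply Theorem 1(i) and the inequality $\ell_{\mathcal F}(\rho/12)\ge\ell_{\mathcal F}(\rho)/12$.

(ii) Put $\rho=\eta/\varepsilon$ and $\ell=\ell_{\mathcal F}(\rho)\le1$. If $\ell=0$, then $\mathcal F=\{0\}$. Otherwise choose $S$ with objective value at most $4\ell^2$. If $S$ is empty, output $0$.

If $S$ is not empty, apply Theorem 2 to the span of $(\phi_j)_{j\in S}$ with $b=1$. Solidity gives $\Pi_Sf\in\mathcal C$, so $A\le2\ell$. Also $\rho\sqrt D\le2\ell$. Finally, $\varepsilon\sqrt n\ge\rho^{-2}$ gives $D/(\varepsilon\sqrt n)\le D\rho^2\le4\ell$. ∎

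### B.6 Proofs of Corollary 3 and Remark 4

**Upper bound.** In case (a), take $V$ to be the piecewise polynomials of degree less than $s$ on a regular grid. Taylor approximation gives $A\lesssim D^{-\varsigma}$ with a constant $b$. Rescaling a basis on one cell gives a constant $B$.

In case (b), take the span of the first $D$ eigenfunctions and $b=1$. The class is solid. It lies in the unit ball of the RKHS, so its members are bounded by $1$. Again $A\lesssim D^{-\varsigma}$.

In both cases, apply Theorem 2 with
$$D\asymp\min\big\{(n\varepsilon^2)^{1/(2\varsigma+2)},\ (\varepsilon/\eta)^{2/(2\varsigma+1)}\big\}.$$

**Corruption term.** For $D$ of any prescribed order, each class contains a cube
$$\Big\{\delta D^{-1/2}\sum_{j\le D}v_j\phi_j:\ |v_j|\le1\Big\},\qquad\delta=cD^{-\varsigma},$$
with orthonormal $\phi_j$. These are disjoint smooth bumps in (a) and eigenfunctions in (b). The cube is solid, and its value of $\ell(\rho)$ is $\min\{\delta,\rho\sqrt D\}$. For $\eta>0$, apply Theorem 3(i) with $D\asymp(\varepsilon/\eta)^{2/(2\varsigma+1)}$.

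**Sampling term.** We include the private Assouad argument of Duchi et al. [2018]. Use no corruption. For $v\in\{\pm1\}^D$, let $P_v$ be the law (13) at the corresponding vertex, and let $v^j$ be $v$ with coordinate $j$ flipped.

Take the kernel (8) for $Q=P_v$. Under (1), $l_i\ge e^{-1}$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (7) give
$$\sum_j\mathrm{KL}(\mathbb P_{P_v}\|\mathbb P_{P_{v^j}})\le2e\,n\varepsilon^2\sum_j\|P_v-P_{v^j}\|_K^2\le\frac{8e\,n\varepsilon^2\delta^2}D.$$
If $D\ge7\varepsilon\sqrt n\,\delta$, Pinsker's inequality bounds the average total variation between neighbours by $1/2$. By Assouad's lemma, any estimate of a uniform $v$ then makes at least $D/4$ sign errors in expectation.

An $L^2$ error of at most $\beta\delta/4$ allows at most $D/16$ sign errors. Achieving it with probability $0.9$ would give at most $D/16+D/10<D/4$ errors in expectation. Hence $\mathfrak R_n\ge\beta\delta/4$. Take $D\asymp(n\varepsilon^2)^{1/(2\varsigma+2)}$ to complete the proof of (6). ∎

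**Remark 4.** Take $\tau=4$. The lower bounds above use only binary responses and the design $\mu$. So (6) also holds for the binary Hölder model, which has $\Lambda=1$. Corollary 1 then gives $\omega(\rho)\asymp\rho^{2\varsigma/(2\varsigma+1)}$ for $\rho\le1$.

Let $\rho=\eta/\varepsilon\to0$ and $n\varepsilon^2\asymp\rho^{-a}$ with $0<a<4$. Then $\mathfrak R_n\gtrsim\rho^{a\varsigma/(2\varsigma+2)}$. This is of larger order than $\omega(C\rho)$, for every fixed $C$, whenever $a<4(\varsigma+1)/(2\varsigma+1)$. That inequality holds for small enough $\varsigma=s/d$. ∎

### B.7 Proofs for Section 5

**Example 5.1.** The upper bound follows from (6). For a small $c>0$, the class contains all functions
$$t\cos(2\pi\langle k,x\rangle),\qquad k\in\{1,2,\dots\}^d,\quad|t|\le c|k|^{-s}.$$
They form a solid class for the orthonormal system $\sqrt2\cos(2\pi\langle k,x\rangle)$.

Let $\rho=\eta/\varepsilon$ and $J=\lceil\rho^{-2/(2s+d)}\rceil$. If a set $S$ contains $\{1,\dots,J\}^d$, then $\rho^2|S|\ge\rho^2J^d$. Otherwise its squared bias is $\gtrsim J^{-2s}$. Thus $\ell(\rho)\gtrsim\rho^{2s/(2s+d)}$, and Theorem 3(i) applies. ∎

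**Example 5.2.** By the Gilbert–Varshamov bound, choose $\mathcal V\subset\{\pm1\}^k$ with $e^{k/8}\le|\mathcal V|<2^k$ and pairwise Hamming distances at least $k/4$. Assign distinct nonconstant Walsh functions $\chi_v$ on $\{\pm1\}^k$ to the words $v\in\mathcal V$.

Let $X=(i,u)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}^k$. Under $P_{v,\sigma}$, the response $Y\in\{\pm1\}$ has conditional mean
$$f_{v,\sigma}(i,u)=\tfrac12\big(v_i+\sigma\chi_v(u)\big),\qquad v\in\mathcal V,\ \sigma\in\{\pm1\}.$$

Let $P_0$ be the law with conditional mean zero. Then $P_{v,+}-P_{v,-}=y\chi_vP_0$, and $\|f_{v,+}-f_{v,-}\|=1$. By (7), for every kernel there is a $v$ with $\|P_{v,+}-P_{v,-}\|_K\le e^{-k/16}$. Taking $Q=P_{v,+}$ gives $\bar\omega(e^{-k/16})\ge1$.

Now fix $Q$ and let $\rho=1/(6\sqrt k)$. Write $\mathbf e_i$ for the standard basis of $\mathbb R^k$. Under $P_{v,\sigma}$, the vector $y\mathbf e_i$ has mean $v/(2k)$. For distinct words, these means are at distance at least $1/(2\sqrt k)>2\sqrt2\rho$. So at most one word has its mean within $\sqrt2\rho$ of the mean under $Q$. Call it $v$, choosing any word if there is none.

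Use the feature map $y(\mathbf e_i,\chi_v(u))/\sqrt2$. Its first block excludes every other word from the ball of radius $\rho$ around $Q$. Its last coordinate separates $P_{v,+}$ from $P_{v,-}$ by $1/\sqrt2>2\rho$. The ball therefore contains at most one member of the model, and $\omega(\rho)=0$.

The statements about protocols follow from Theorem 1. The model is finite, so a sufficiently small error identifies $f$. ∎
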